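# A Short Proof of the Crowd Factor Guarantee for Budget Feasible Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing platform with a limited budget buys data from users whose costs are private. Song, Shah-Mansouri, and Wong stated that their auction ABSee is computationally efficient, truthful, individually rational, and budget feasible, with approximation ratio $\min\{\frac{2e}{\theta(e-1)},\frac{(5-2\theta)e}{e-1}\}$, where $\theta\in(0,1)$ is the crowd factor of the winner set. We give a short proof that these five properties are achievable for every publicly known non-negative non-decreasing submodular valuation. The proof uses a different mechanism, which makes one offer to each user. Its ratio is at most $\frac{2e(2-\theta)}{e-1}$ in terms of the crowd factor of its own winners, which is smaller than the ratio above. The argument needs no sorting of bids, no characterization of truthfulness, and no estimate of threshold payments. Some change of mechanism is necessary, because we show that ABSee is not truthful. The ratio stated for ABSee is nevertheless correct, and we also derive it in a few lines by an argument of Jalaly and Tardos.**

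***Index Terms*—Mobile crowdsensing, budget feasible mechanism, posted price, submodular function, approximation ratio.**

## I. INTRODUCTION

A mobile crowdsensing platform pays smartphone users to take measurements. It wants accurate data and cannot exceed its budget. Each user alone knows its cost and may misreport it. The platform therefore needs an auction that rewards honest bids and still collects a good fraction of the best affordable valuation.

Song, Shah-Mansouri, and Wong [1] proposed the auction ABSee for this problem. Their guarantee depends on the *crowd factor* $\theta=1-V^{\max}/V(\mathcal S)$, where $V(\mathcal S)$ is the valuation of the winners and $V^{\max}$ is the largest valuation of a single user. Throughout, let $\kappa\triangleq e/(e-1)$. The main result of [1], given as Theorems 1–5 there, is that ABSee is computationally efficient, truthful, individually rational, and budget feasible, and that for $0<\theta<1$,

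$$
\frac{\mathrm{opt}}{V(\mathcal S)}\le\min\Big\{\frac{2\kappa}{\theta},\ (5-2\theta)\kappa\Big\}. \tag{1}
$$

Here $\mathrm{opt}$ is the best valuation affordable at the true costs. The right-hand side tends to $2\kappa\approx3.16$ as $\theta\to1$.

In the earlier proofs of such a guarantee that we know, most of the work concerns payments. The winners are chosen greedily from the bids, and one must then find each winner's highest winning bid and show that these amounts fit in the budget. We remove this work by fixing each user's price before reading its bid. What remains is to prove the inequality

$$
\mathrm{opt}\le 2\kappa\,\big(V(\mathcal S)+V^{\max}\big), \tag{2}
$$

which implies (1). Our contributions, all for public non-negative non-decreasing submodular valuations, are as follows.

- *A short proof*: We present a deterministic mechanism, OnePass. Its efficiency, truthfulness, individual rationality, and budget feasibility can be read off its description. Inequality (2) follows from one sum, which gives the factor $2$, and one telescoping product, which gives the factor $\kappa$. No outside result is used.
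- *The ratio of ABSee*: The winners of ABSee also satisfy (2), so Theorem 5 of [1] holds as stated. This part is an application of the argument in [4].
- *A correction*: ABSee is not truthful, whatever initial value its iteration uses. Hence the five properties cannot all be proved for ABSee itself. We prove all five for OnePass, with $\theta$ computed from the winners of OnePass.

Section II reviews earlier work, and Section III gives the model. Section IV describes OnePass, and Section V contains its analysis and the bound for ABSee. Section VI shows that the constant in (2) is tight for OnePass and gives the counterexample. Section VII concludes.

## II. RELATED WORK

Singer [2] introduced budget feasible mechanisms. Chen, Gravin, and Lu [3] obtained the ratio $5\kappa$ with a randomized mechanism built on a greedy threshold rule. The proof of (1) in [1] passes through their fractional greedy solution.

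Jalaly and Tardos [4] compared the greedy threshold rule directly with the optimum. Run with half of the budget, the rule satisfies $\mathrm{opt}\le3V(\mathcal S)+2V^{\max}$ (Lemma 3.2 in the arXiv version). This implies (2), and it is the shortest earlier route we know to a mechanism with all five properties. That route also needs monotonicity of the rule, Myerson's characterization [5], a procedure for computing threshold payments [2], and the budget feasibility theorem of [3], whose proof compares greedy runs on different bids. Our proof needs none of these four steps. Our gain is in simplicity and not in the constant: in large markets the rule above has ratio $3$, and a more elaborate mechanism in [4] has ratio $1+\kappa\approx2.58$.

The design of OnePass comes from work on clock auctions. Balkanski *et al.* [6] gave deterministic budget feasible clock auctions, whose truthfulness is immediate. The TripleEagle mechanisms of Han *et al.* [7] price each user by its marginal contribution relative to the valuation accepted so far, and then keep an affordable suffix of the accepted users. Han and Lu [8] combine this scheme with logarithmic prices that telescope. Their Lemma 1 is a close relative of our identity (8). These two papers are the closest to ours in technique. They aim at worst-case ratios, which requires special treatment of the best single user and tuned constants. Their deterministic ratios, $4.45$ and $3.796$, do not give (1) for $\theta$ near $1$. Without incentives, the idea that the most recently accepted elements carry most of a geometrically growing value appears in Chan *et al.* [9] and Kuhnle [10].

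We claim none of these ideas as new. Our contribution is the parameter-free offer (6), for which the two estimates combine exactly into (2), and the resulting proof of the guarantee of [1]. Table I summarizes the comparison.

**TABLE I. Deterministic mechanisms for submodular valuations**

| Mechanism | Upper bound on $\mathrm{opt}$ | Payments |
|---|---|---|
| ABSee [1] | given by (1) | not truthful (Section VI) |
| Greedy threshold [3], [4] | $3V(\mathcal S)+2V^{\max}$ | thresholds, with a separate budget theorem |
| Han and Lu [8] | $3.796\,V(\mathcal S)$ | posted prices, two stages, tuned constants |
| OnePass | $2\kappa(V(\mathcal S)+V^{\max})$ | posted prices, one formula |

## III. SYSTEM MODEL

### A. Auction Framework

The platform has a budget $G>0$, and the set of users is $\mathcal N=\{1,\dots,N\}$. User $n$ has a private cost $c_n\ge0$ and submits a bid $b_n\ge0$. A mechanism returns a set of winners $\mathcal S$ and a payment $p_n$ for each winner. A winner has utility $p_n-c_n$. Every other user is paid nothing and has utility zero.

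The valuation $V:2^{\mathcal N}\to\mathbb R_{\ge0}$ is public, so a user can misreport only its cost. We write $V_n(\mathcal X)=V(\mathcal X\cup\{n\})-V(\mathcal X)$ and $V^{\max}=\max_n V(\{n\})$. We assume that $V$ is non-decreasing and submodular, that is,

$$
V_n(\mathcal X)\ge V_n(\mathcal Y)\ge0\qquad\text{for }\mathcal X\subseteq\mathcal Y,\ n\notin\mathcal Y .
$$

We also assume $V^{\max}>0$, since otherwise $V$ is identically zero. Adding the users of $\mathcal Y\setminus\mathcal X$ one at a time gives, for all $\mathcal X,\mathcal Y\subseteq\mathcal N$, the standard inequalities

$$
V(\mathcal X\cup\mathcal Y)\le V(\mathcal X)+\sum_{n\in\mathcal Y\setminus\mathcal X}V_n(\mathcal X), \tag{3}
$$

$$
V(\mathcal X\cup\mathcal Y)\le V(\mathcal X)+V(\mathcal Y). \tag{4}
$$

In particular, one additional user raises $V$ by at most $V^{\max}$.

### B. Quality of Sensing

In [1] there are $M$ tasks $\tau_k$ with weights $\mu_k>0$. User $n$ can perform a set of tasks $\Gamma_n$ and has a quality indicator $q_n>0$. The valuation is

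$$
V(\mathcal X)=\sum_{k=1}^{M}\mu_k\log\big(1+s_k(\mathcal X)\big),\qquad s_k(\mathcal X)=\sum_{n\in\mathcal X:\ \tau_k\in\Gamma_n}\frac1{q_n}. \tag{5}
$$

For $n\notin\mathcal X$ we have $V_n(\mathcal X)=\sum_{\tau_k\in\Gamma_n}\mu_k\log\big(1+\frac{1/q_n}{1+s_k(\mathcal X)}\big)$. This is non-negative and cannot increase as $\mathcal X$ grows, so (5) meets our assumptions. As in [1], we study one round of the auction, in which the quality indicators are fixed.

### C. Problem Formulation

The benchmark is $\mathrm{opt}=\max\{V(\mathcal O):\sum_{n\in\mathcal O}c_n\le G\}$. We seek a mechanism for which $V(\mathcal S)$ is large under truthful bids and which has the following properties.

- **Computational Efficiency:** It uses polynomially many operations and evaluations of $V$.
- **Truthfulness:** Whatever the others bid, $b_n=c_n$ maximizes the utility of user $n$.
- **Individual Rationality:** A user who bids its cost has non-negative utility.
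- **Budget Feasibility:** The payments sum to at most $G$.

## IV. POSTED-PRICE BUDGET FEASIBLE MECHANISM

Define the shifted valuation $W(\mathcal X)\triangleq V(\mathcal X)+V^{\max}>0$. The platform visits the users in the fixed order $1,\dots,N$. Let $\mathcal A_{n-1}$ be the set of users who accepted before user $n$. User $n$ is offered

$$
\pi_n\triangleq G\,\frac{V_n(\mathcal A_{n-1})}{W(\mathcal A_{n-1}\cup\{n\})}
=G\left(1-\frac{W(\mathcal A_{n-1})}{W(\mathcal A_{n-1}\cup\{n\})}\right). \tag{6}
$$

The platform then hires the most recent acceptors that it can afford.

> **Algorithm 1: OnePass**
>
> 1. Compute $V^{\max}$ and set $\mathcal A_0\leftarrow\emptyset$.
> 2. For $n=1,\dots,N$, compute $\pi_n$ from (6). If $b_n\le\pi_n$, user $n$ *accepts* and $\mathcal A_n\leftarrow\mathcal A_{n-1}\cup\{n\}$. Otherwise it *declines* and $\mathcal A_n\leftarrow\mathcal A_{n-1}$.
> 3. List $\mathcal A\triangleq\mathcal A_N$ in increasing order. Let $\mathcal S$ be the longest suffix of this list with $\sum_{n\in\mathcal S}\pi_n\le G$.
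> 4. Return $\mathcal S$ and pay $p_n=\pi_n$ to each $n\in\mathcal S$.

As a walk-through example, let $V(\mathcal X)=|\mathcal X|$ and $G=60$, and let five users bid $10,25,18,9,11$. They receive the offers $30,20,20,15,12$, and only user 2 declines. The last three accepted offers total $47$. Including user 1 would raise the total to $77$. Hence $\mathcal S=\{3,4,5\}$, with payments $20,15,12$.

## V. MECHANISM ANALYSIS

We first check the four properties of Section III-C. We then reduce (1) to (2) and prove (2).

### A. Properties of OnePass

**Theorem 1.** *OnePass uses at most $2N+1$ evaluations of $V$ and $O(N)$ further operations.*

*Proof.* It evaluates $V$ on the empty set, on the $N$ singletons, and on one new set per user. Step 3 is a single backward scan. ∎

**Theorem 2.** *OnePass is truthful and individually rational.*

*Proof.* Fix the bids of all users except $n$. The offer $\pi_n$ does not depend on $b_n$, and the outcome depends on $b_n$ only through whether $n$ accepts. Declining gives utility $0$. Accepting gives $\pi_n-c_n$ if $n$ is then hired, and $0$ otherwise. The bid $b_n=c_n$ accepts exactly when $\pi_n-c_n\ge0$. It is therefore optimal and gives non-negative utility. ∎

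**Theorem 3.** *OnePass is budget feasible.*

*Proof.* This is the condition imposed in Step 3. ∎

### B. Crowd Factor

As in [1], a winner set with $V(\mathcal S)>0$ has crowd factor $\theta\triangleq1-V^{\max}/V(\mathcal S)$.

**Lemma 1.** *If $\mathcal S$ satisfies (2) and $\theta>0$, then*

$$
\frac{\mathrm{opt}}{V(\mathcal S)}\le2\kappa(2-\theta)<\min\Big\{\frac{2\kappa}{\theta},\ (5-2\theta)\kappa\Big\}.
$$

*Proof.* We have $V(\mathcal S)+V^{\max}=(2-\theta)V(\mathcal S)$. Also $\theta(2-\theta)=1-(1-\theta)^2<1$ and $4-2\theta<5-2\theta$. ∎

The condition $\theta>0$ is assumed in [1], and (1) is meaningless without it. Inequality (2) needs no such condition. It also shows that $\theta\to1$ whenever $V^{\max}/\mathrm{opt}\to0$.

### C. Approximation Ratio Analysis

We begin with the usual upper bound on the optimum, which is also the main step of [4, Lemma 3.2].

**Lemma 2.** *Let $\mathcal X\subseteq\mathcal N$ and $T\ge0$. If $G\,V_n(\mathcal X)\le c_nT$ for every $n\notin\mathcal X$, then $\mathrm{opt}\le V(\mathcal X)+T$.*

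*Proof.* For an optimal set $\mathcal O$, monotonicity and (3) give

$$
\mathrm{opt}\le V(\mathcal X\cup\mathcal O)\le V(\mathcal X)+\frac TG\sum_{n\in\mathcal O\setminus\mathcal X}c_n\le V(\mathcal X)+T. \qquad∎
$$

**Theorem 4.** *Under truthful bids, the winners of OnePass satisfy (2). If their crowd factor $\theta$ is positive, the ratio $\mathrm{opt}/V(\mathcal S)$ is at most $2\kappa(2-\theta)$, and (1) holds.*

*Proof.* We show that $\mathrm{opt}\le2W(\mathcal A)$ and $W(\mathcal A)\le\kappa W(\mathcal S)$. Together these are (2), and Lemma 1 gives the rest.

*Users who decline.* If $n\notin\mathcal A$, then $\pi_n<c_n$. Since $\mathcal A_{n-1}\subseteq\mathcal A$, submodularity and (6) give

$$
G\,V_n(\mathcal A)\le G\,V_n(\mathcal A_{n-1})=\pi_n\,W(\mathcal A_{n-1}\cup\{n\})\le c_n\big(W(\mathcal A)+V^{\max}\big).
$$

By Lemma 2,

$$
\mathrm{opt}\le V(\mathcal A)+W(\mathcal A)+V^{\max}=2W(\mathcal A). \tag{7}
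$$

*Users who accept but are not hired.* If $\mathcal S=\mathcal A$, there is nothing to prove. Otherwise let $j$ be the last user of $\mathcal A\setminus\mathcal S$. Then $\mathcal A=\mathcal A_{j-1}\cup\{j\}\cup\mathcal S$, and the offers to $\mathcal S\cup\{j\}$ sum to more than $G$. By (6), each acceptor $n$ satisfies $1-\pi_n/G=W(\mathcal A_{n-1})/W(\mathcal A_n)$. These ratios telescope, and $1-x\le e^{-x}$ gives

$$
\frac{W(\mathcal A_{j-1})}{W(\mathcal A)}=\prod_{n\in\mathcal S\cup\{j\}}\Big(1-\frac{\pi_n}G\Big)<\frac1e. \tag{8}
$$

By (4) and (8),

$$
W(\mathcal A)\le W(\mathcal A_{j-1})+V(\{j\})+V(\mathcal S)\le\frac{W(\mathcal A)}e+W(\mathcal S).
$$

Rearranging gives $W(\mathcal A)\le\kappa W(\mathcal S)$. ∎

Theorems 1–4 establish all five properties.

### D. Approximation Ratio of ABSee

We recall the winner selection rule of [1], for positive bids. For a parameter $t$, start from $\mathcal S=\emptyset$ and repeatedly pick a user $x\notin\mathcal S$ that maximizes $V_x(\mathcal S)/b_x$. Add $x$ to $\mathcal S$ if

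$$
b_x\le t\,G\,\frac{V_x(\mathcal S)}{V(\mathcal S\cup\{x\})}, \tag{9}
$$

and stop otherwise. ABSee starts from some $t=\theta^{(1)}\in(0,1)$. It replaces $t$ by the crowd factor of the selected set until $t$ no longer changes or the set is empty. The winners come from a final run with the parameter $\tilde\theta=\max\{\frac12,t\}$.

**Theorem 5.** *Under truthful bids, the winners of ABSee satisfy (2). If their crowd factor is positive, they satisfy (1).*

*Proof.* We follow [4, Lemma 3.2] and use only that $\tilde\theta\ge\frac12$. The case $\mathcal S=\mathcal N$ is trivial. Otherwise let $x$ be the user that fails (9) in the final run. Every $n\notin\mathcal S$ satisfies

$$
\frac{V_n(\mathcal S)}{c_n}\le\frac{V_x(\mathcal S)}{c_x}<\frac{V(\mathcal S\cup\{x\})}{\tilde\theta G}\le\frac{2W(\mathcal S)}G .
$$

Lemma 2 gives $\mathrm{opt}\le V(\mathcal S)+2W(\mathcal S)\le3W(\mathcal S)$. Since $3<2\kappa$, (2) holds, and Lemma 1 applies. ∎

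## VI. PERFORMANCE EVALUATION

We evaluate the two mechanisms on explicit instances, which the proofs above do not depend on. Both instances use $V(\mathcal X)=|\mathcal X|$. This is the case of (5) in which each user has a task of its own and $\mu_k\log(1+1/q_n)=1$.

**Proposition 1.** *For OnePass, the constant $2\kappa$ in (2) cannot be reduced.*

*Proof.* Let $m$ users of cost $0$ be followed by $m+1$ users of cost $G/(m+1)$, so that $\mathrm{opt}=2m+1$. The first $m$ users accept the offers $G/2,\dots,G/(m+1)$. The others decline the offer $G/(m+2)$. With $s=|\mathcal S|$, Step 3 gives

$$
1\ge\sum_{l=m+2-s}^{m+1}\frac1l\ge\ln\frac{m+2}{m+2-s}.
$$

Thus $s\le(m+2)/\kappa$. The resulting lower bound on $\mathrm{opt}/(s+1)$ tends to $2\kappa$ as $m\to\infty$. ∎

**Proposition 2.** *For every initial value $\theta^{(1)}\in(0,1)$, there is an instance on which ABSee is not truthful.*

*Proof.* Choose $m\ge3$ with $\theta^{(1)}\le1-\frac1{m-1}$, and let $G=m$. Users $1,\dots,m-1$ bid $\varepsilon\in(0,\theta^{(1)}]$, and user $m+1$ bids $G$. User $m$ has a cost $c$ with

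$$
1-\frac1{m-1}<c<1-\frac1m .
$$

For the user in position $l$ of the greedy order, (9) reads $b_x\le tm/l$. For $\theta^{(1)}\le t<1$, a bid of $\varepsilon$ passes in each of the first $m$ positions, and the bid $G$ always fails.

If user $m$ bids $c$, it is in position $m$ and fails for every $t\le1-\frac1{m-1}$. Every run then selects $m-1$ users, and $\tilde\theta=1-\frac1{m-1}$. User $m$ loses and has utility zero.

If user $m$ bids $\varepsilon$, every run selects users $1,\dots,m$, and $\tilde\theta=1-\frac1m$. The payment rule [1, eq. (15)] pays a winner the highest bid with which it would still be selected when $\tilde\theta$ is held fixed. This amount is attained in position $m$ and equals $\tilde\theta G/m=1-\frac1m>c$. User $m$ therefore gains by misreporting. ∎

For example, take $\theta^{(1)}=\frac12$, $G=3$, and costs $(0.1,\,0.1,\,0.6,\,3)$. User 3 loses if it is honest, and it is paid $2/3$ if it bids $0.1$. The proof of Theorem 2 in [1] holds $\tilde\theta$ fixed while a bid varies, although $\tilde\theta$ depends on that bid.

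## VII. CONCLUSION

For public non-negative non-decreasing submodular valuations, one offer per user gives an efficient, truthful, individually rational, and budget feasible mechanism with the crowd factor guarantee of [1]. The proof consists of the sum behind (7) and the product (8). ABSee satisfies the same approximation bound but is not truthful. It would be interesting to find an equally short proof of the large-market ratio $1+\kappa$ of [4].
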